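\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{Classifying Interpretable Kernel Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretable kernel dimension reduction (IKDR) selects the $q$-dimensional projection of the data that has the largest kernel dependence with the label. The projection is then read as the set of directions that matter. This reading assumes that the true subspace maximizes the population objective. We determine exactly when it does so for every label. Our classification holds for all $q\ge2$, for all data distributions with a regular density on a convex set, and for all kernels, including kernels that adapt to the distribution and to the projection. If the data are not elliptical, no nonzero kernel works. If they are elliptical, only the linear kernel works, except for Gaussian, Pearson type II and multivariate $t$ data. For these three families the valid kernels are exactly the orthogonal-polynomial kernels. Consequently, a kernel that always identifies the true subspace exists if and only if the data are Gaussian or Pearson type II. The Gaussian kernel and distance covariance fail even on Gaussian data. There, Mehler's kernel succeeds, and with it a form of the Iterative Spectral Method comes within $O_P(n^{-t/2})$ of the global empirical maximizer in $t$ iterations.
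\end{abstract}

\section{Introduction}

A linear projection can be inspected, since its columns say how the original features are combined. A kernel dependence measure such as the Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} can detect nonlinear relationships. IKDR seeks both advantages by maximizing HSIC over projections \cite{masaeli,barshan,wu19}. Wu, Miller, Chang, Sznaier and Dy \cite{wu19} extended the Iterative Spectral Method (ISM) of \cite{wu18} to a large family of kernels, and gave conditions under which its fixed points satisfy the second order necessary conditions. In their framework the kernel is an interchangeable part. Two questions remain before the output can be interpreted. For which kernels is the optimal projection the one on which the label actually depends? And does ISM then reach that optimum?

The first question has a long history in sufficient dimension reduction, where the target is called the central subspace. Sliced inverse regression \cite{li} relies on linear regressions among the features, which amounts to ellipticity when it is required in all directions \cite{eaton}. Dependence maximization was meant to escape such conditions. Sheng and Yin \cite{sy13,sy16} maximize distance covariance \cite{szekely}, and Zhang and Yin \cite{zy} maximize HSIC. It is asserted in \cite{sy16}, and extended in \cite[Proposition 2.2]{yangxu}, that the central subspace maximizes distance covariance whenever the remaining directions are independent noise. For a single index, Chen, Chen, He and Zhang \cite{hfir} recently gave a sufficient spectral condition for identification by HSIC. Fukumizu, Bach and Jordan \cite{fbj} obtain consistency by letting a ridge parameter tend to zero. Chen, Li, Liu and Ruan \cite{cllr} prove identification under independent noise for an unconstrained ridge objective, when the ridge is below a threshold that depends on the model.

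The closest negative result is due to Liu and Ruan \cite{liuruan}. For each radial kernel they construct a distribution on binary features for which HSIC feature selection omits a relevant coordinate. A counterexample of this kind leaves open whether a better kernel, perhaps one fitted to the data distribution, would repair the method.

We show that, outside a short list of distributions, no kernel does. The reason is a rigidity that appears once $q\ge2$. Two candidate subspaces can then share a line, and they must tie on every label that depends only on that line. These ties determine the kernel up to a sequence of weights, and they also constrain the distribution of the data.

\textbf{Our Contributions.}
\begin{itemize}
\item We classify all pairs of a regular data distribution and a kernel for which IKDR is Fisher consistent (Theorem~\ref{thm:main}). No moment condition on the data is assumed, and no smoothness or invariance of the kernel.
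\item We show that for sufficiently asymmetric data, explained variance is the only consistent quadratic criterion, whether or not it comes from a kernel (Theorem~\ref{thm:var}).
\item We find the consistent kernels among the dot-product, radial and intermediate ISM kernels, and we show that assuming independent noise rescues no fixed characteristic kernel (Corollaries~\ref{cor:ism} and \ref{cor:noise}).
\item We prove that with Mehler's kernel, ISM converges to the global maximizer on Gaussian data, at a rate that improves with the sample size (Theorem~\ref{thm:ism}).
\end{itemize}

\section{A General Form for Dependence Criteria}

Let $X\in\R^{n\times d}$ hold $n$ samples, let $K_Y$ be the kernel matrix of their labels, and let $H$ be the centering matrix. With $\Gamma=HK_YH$, supervised IKDR solves
\begin{equation}\label{eq:ikdr}
\max_{W\in\R^{d\times q}}\ \Tr(\Gamma K_{XW})\qquad\text{s.t.}\quad W^TW=I .
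\end{equation}
We study its population version. Let $x$ have law $\mu$. We call $\mu$ \emph{regular} if it has a density that vanishes outside a convex open set $\Omega\subseteq\R^d$ and is bounded away from zero on each compact subset of $\Omega$. For a subspace $V$ with orthogonal projector $P_V$, let $\cH_V\subseteq L^2(\mu)$ consist of the functions of $P_Vx$. Let $E_V=\E[\,\cdot\mid P_Vx]$ be the orthogonal projector onto $\cH_V$. We write $\cH_w$ and $E_w$ when $V$ is the line through $w\neq0$.

A binary label $y$ is described by $h(x)=\Pr(y=1\mid x)$. Its \emph{central subspace} is the smallest $U$ with $h\in\cH_U$. It exists for regular $\mu$ by Lemma~\ref{lem:ridge} in Appendix~\ref{app:main}. Testing a method on binary labels alone only strengthens our negative results.

\begin{definition}\label{def:crit}
A \emph{quadratic criterion} assigns to each $q$-dimensional subspace $V$ a bounded, self-adjoint, positive semi-definite operator $T_V$ on $L^2(\mu)$ with $T_V=E_VT_VE_V$ and $T_V1=0$. Its score is $Q_V(h)=\langle h,T_Vh\rangle$. It is a \emph{kernel criterion} if every $T_V$ is compact. It is \emph{consistent} if, for every binary label whose central subspace $U$ has dimension $q$,
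\[
Q_V(h)\le Q_U(h)\qquad\text{for all $V$ of dimension $q$.}
\]
It is \emph{identifying} if the inequality is always strict for $V\ne U$.
\end{definition}

Consistency is a weak demand: the correct $q$ is supplied, the data are unlimited, and ties are allowed. The definition imposes no relation between the operators of different subspaces. It covers the following methods.

\textbf{HSIC and Distance Covariance.} Let $\kappa$ be a rotation invariant kernel on $\R^q$, let $W$ be an orthonormal basis of $V$, and put $\tilde h=h-\E h$. For a binary label, the population HSIC is a multiple of
\begin{equation}\label{eq:hsic}
Q_V(h)=\E\big[\tilde h(x)\,\tilde h(x')\,\kappa(W^Tx,W^Tx')\big],
\end{equation}
where $x'$ is an independent copy of $x$. The multiple is $\kappa_Y(0,0)+\kappa_Y(1,1)-2\kappa_Y(0,1)$, which is positive for every label kernel that separates the two classes. If the kernel in Eq.~(\ref{eq:hsic}) is square integrable, then $T_V$ is Hilbert--Schmidt and hence compact. Conditionally positive definite kernels are allowed, and $\kappa(u,v)=-|u-v|$ gives distance covariance \cite{sejdinovic}.

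\textbf{Adaptive Kernels.} The kernel may depend on $\mu$ and on $V$ in any way. This includes whitening, the median heuristic applied before or after the projection, and conic combinations with weights computed from unlabeled data.

\textbf{Regularized Criteria.} Kernel ridge regression on $W^Tx$ with an intercept and a fixed ridge $\epsilon>0$ has optimal population value $\Var(y)-\langle h,T_V(T_V+\epsilon)^{-1}h\rangle$. This is the criterion of \cite{fbj} before the limit $\epsilon\to0$. The operators $T_V(T_V+\epsilon)^{-1}$ form another kernel criterion.

\textbf{Explained Variance.} The score $Q_V(h)=\Var(E_Vh)$ is an identifying quadratic criterion for every regular $\mu$. It is not a kernel criterion, because $E_V$ is not compact.

\section{Classifying the Consistent Kernels}

\textbf{Orthogonal Polynomials.} Let $J=\sup\{k\ge0:\E|x|^{2k}<\infty\}$, where $k$ ranges over the integers. For an integer $k\le J$, let $\cP_k(V)$ be the space of polynomials in $P_Vx$ of degree at most $k$. Let $\cO_k(V)$ be the orthogonal complement of $\cP_{k-1}(V)$ in $\cP_k(V)$, and let $\Pi_{k,V}$ be the orthogonal projector onto $\cO_k(V)$.

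A law is \emph{elliptical} if it is an invertible affine image of a rotation invariant law. We call it a \emph{Pearson law} if the latter can be chosen to have density proportional to one of
\begin{equation}\label{eq:pearson}
e^{-|x|^2/2},\qquad (1-|x|^2)^{\alpha}\,\mathbf 1_{|x|<1}\ \ (\alpha>-1),\qquad (1+|x|^2)^{-\alpha}\ \ (\alpha>d/2).
\end{equation}
These are the Gaussian, Pearson type II and multivariate $t$ laws. The uniform law on an ellipsoid is of Pearson type II.

\begin{theorem}\label{thm:main}
Let $\mu$ be regular and $2\le q<d$. A kernel criterion is consistent if and only if there are weights $\lambda_k\ge0$, independent of $V$, such that
\begin{equation}\label{eq:form}
T_V=\sum_{1\le k\le J}\lambda_k\,\Pi_{k,V}\qquad\text{for every }V,
\end{equation}
and such that
\begin{enumerate}
\item[(a)] $\lambda_1=0$ unless $\mu$ is elliptical, and
\item[(b)] $\lambda_k=0$ for all $k\ge2$ unless $\mu$ is a Pearson law.
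\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ident}
Let $\mu$ be regular and $2\le q<d$. An identifying kernel criterion exists if and only if $\mu$ is Gaussian or of Pearson type II.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{l|l|c}
Data distribution & Consistent kernel criteria & Any identifying?\\
\midrule
Not elliptical & zero only & no\\
Elliptical, not Pearson & at most the whitened linear kernel & no\\
Multivariate $t$ & Eq.~(\ref{eq:form}), a finite sum & no\\
Gaussian or Pearson type II & Eq.~(\ref{eq:form}), any $\lambda_k\to0$ & yes\\
\bottomrule
\end{tabular}
\caption{The classification for $2\le q<d$.}
\end{table}

The term $\Pi_{1,V}$ is the linear kernel on whitened data, which gives sliced inverse regression. Thus kernels do not enlarge the class of distributions on which that method is valid for all labels, and any nonlinear component shrinks the class further.

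The failures are not confined to exotic labels. An inequality $Q_V(h)>Q_U(h)$ survives small perturbations of $h$ in $L^2$, so it also occurs for smooth $h$. More data does not help either. For a fixed bounded continuous kernel, the normalized objective in Eq.~(\ref{eq:ikdr}) converges uniformly to a continuous limit, so its global maximizers stay away from $U$.

\textbf{Outline of the Proof.} The proofs of both results are in Appendix~\ref{app:main}. Ties between overlapping subspaces force $T_U$ to commute with $E_w$ for each $w\in U$. Hence $T_U$ sends functions of $w\cdot x$ to functions of $w\cdot x$. Such functions in different directions are linearly independent unless they are polynomials. This fact shows first that $T_U$ is diagonal on orthogonal polynomials, and then that a compact $T_U$ vanishes on their complement. Finally, we differentiate an eigenfunction with respect to its direction $w$. One derivative shows that all regressions among the features are linear. A second shows that all conditional second moments are quadratic.

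\textbf{Beyond Compact Operators.} The criterion of \cite{fbj} escapes Theorem~\ref{thm:main} because it tends to explained variance as the ridge vanishes. For many distributions there is no other escape. Let $p_{k,w}$ be the monic orthogonal polynomial of degree $k$ for the law of $w\cdot x$, and consider the condition
\begin{equation}\label{eq:skew}
\text{for each $k\ge2$ there is a $w\neq0$ with }\Cov\big(x,\,p_{k,w}(w\cdot x)\big)\ne0 .
\end{equation}

\begin{theorem}\label{thm:var}
Let $\mu$ be regular, with $\E e^{c|x|}<\infty$ for some $c>0$, and suppose that Eq.~(\ref{eq:skew}) holds. For $2\le q<d$, a quadratic criterion is consistent if and only if $Q_V(h)=\lambda\Var(E_Vh)$ for a constant $\lambda\ge0$.
\end{theorem}

Appendix~\ref{app:var} gives the proof. It also shows that Eq.~(\ref{eq:skew}) holds for independent exponential features, and after an arbitrarily small contamination of any regular law with $\Omega=\R^d$ and an exponential moment.

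\textbf{Consistent Members of the ISM Family.} An ISM kernel \cite[Definition 1]{wu19} has the form $f(\beta)$ with $\beta=a(x_i,x_j)^TWW^Tb(x_i,x_j)$. Take $a=x_i-\theta x_j$ and $b=x_j-\theta x_i$ with $\theta\in[-1,1]$. In terms of $u=W^Tx_i$ and $v=W^Tx_j$, this gives
\[
\beta_\theta(u,v)=(1+\theta^2)\,u\cdot v-\theta\,(|u|^2+|v|^2).
\]
Dot-product kernels have $\theta=0$ and radial kernels have $\theta=1$. All five kernels tabulated in \cite{wu19} lie at these two values.

\begin{corollary}\label{cor:ism}
Let $x\sim N(0,I_d)$ and $2\le q<d$. Let $\kappa=f(\beta_\theta)$ be square integrable and conditionally positive semi-definite, with $f$ of class $C^2$ in the interior of the range of $\beta_\theta$. Then Eq.~(\ref{eq:hsic}) is consistent exactly in the following cases:
\begin{enumerate}
\item[(i)] $|\theta|=1$ and $f$ is affine;
\item[(ii)] $\theta=0$ and $f$ is a polynomial of degree at most $2$;
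\item[(iii)] $0<|\theta|<1$ and $f(\beta)=c_0+c_1\beta+c_2\exp\big(2\theta\beta/(1-\theta^2)^2\big)$.
\end{enumerate}
\end{corollary}

In particular, the Gaussian, multiquadratic and cubic polynomial kernels are inconsistent. A fixed ridge does not change this, since $T_V(T_V+\epsilon)^{-1}$ has the form of Eq.~(\ref{eq:form}) only if $T_V$ does. With $\rho=2\theta/(1+\theta^2)$, the exponential in case (iii) is Mehler's kernel
\begin{equation}\label{eq:mehler}
\kappa_\rho(u,v)=\exp\left(\frac{2\rho\,u\cdot v-\rho^2(|u|^2+|v|^2)}{2(1-\rho^2)}\right).
\end{equation}
By Mehler's formula its weights are $\lambda_k=(1-\rho^2)^{q/2}\rho^k$.

\textbf{Independent Noise.} Instead of fixing $\mu$, one may fix the kernel and assume, as in \cite{sy16}, that the irrelevant directions are independent of the relevant ones. This leaves only kernels that compare the first three moments.

\begin{corollary}\label{cor:noise}
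Let $2\le q<d$, and let $\kappa$ be a rotation invariant, conditionally positive semi-definite kernel that is square integrable for the standard Gaussian law. Suppose that a $q$-dimensional central subspace $U$ maximizes Eq.~(\ref{eq:hsic}) whenever $\mu$ is regular with mean $0$ and covariance $I$, the kernel is square integrable, and $P_Ux$ is independent of $x-P_Ux$. Then, up to terms $g(u)+g(v)$, the kernel is almost everywhere a polynomial of degree at most $3$ in each argument.
\end{corollary}

Corollaries~\ref{cor:ism} and \ref{cor:noise} are proved in Appendix~\ref{app:cor}.

\textbf{Solving IKDR with Mehler's Kernel.} ISM replaces $W$ by the leading eigenvectors of a matrix $\Phi$, the gradient of the objective with respect to $P=WW^T$. This gradient depends on how the objective is extended to matrices that are not projectors. The extension in \cite{wu19} is through $\beta$. We extend it instead by viewing $\rho P$ as the cross-covariance of two Gaussian vectors. For an orthogonal projector $P$, the result is
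\begin{equation}\label{eq:phi}
\Phi(P)=\sum_{i,j}\Gamma_{i,j}\,\kappa_\rho(Px_i,Px_j)\Big[a_{ij}a_{ji}^T+\frac{\rho}{1-\rho^2}P\Big],
\qquad a_{ij}=(I-\rho^2P)^{-1}(x_i-\rho Px_j).
\end{equation}

\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{Algorithm 1: ISM with Mehler's kernel.}\\
\textbf{Input:} data $X$, one-hot labels $Y$, dimension $q$, parameter $\rho\in(0,1)$.\\
\textbf{Initialization:} $\Gamma=HYY^TH$ and $P_0=I$.\\
\textbf{For} $t=1,2,\dots$: let $W_t$ hold orthonormal eigenvectors for the $q$ largest eigenvalues of $\Phi(P_{t-1})$, and set $P_t=W_tW_t^T$.}}
\end{center}

\begin{theorem}\label{thm:ism}
Let $x\sim N(0,I_d)$, and let $y$ be any label with finitely many classes whose central subspace $U$ has dimension $q$, where $1\le q<d$. There are $C,\epsilon_0>0$, depending only on $\rho$ and the law of $(x,y)$, with the following property. For each $\epsilon\in(0,\epsilon_0]$, with probability at least $1-C/(\epsilon\sqrt n)$ over $n$ independent samples, Eq.~(\ref{eq:ikdr}) with kernel $\kappa_\rho$ has a unique globally optimal projector $\hat P$, and
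\[
\|\hat P-P_U\|_F\le\epsilon,\qquad \|P_t-\hat P\|_F\le\epsilon^{\,t}\quad\text{for all }t\ge1 .
\]
\end{theorem}

The theorem assumes no eigengap and no warm start. Its proof, in Appendix~\ref{app:ism}, rests on the fact that the population iteration lands on $U$ in one step. The use of Hermite expansions here follows earlier work on Gaussian multi-index models. Bietti, Bruna and Pillaud-Vivien \cite{bbpv} study gradient flow for Hermite-diagonal objectives on the Grassmannian. Up to centering and diagonal terms, $\Phi(I)$ is a weighted sum of the spectral statistics of Damian, Lee and Bruna \cite{dlb}, who obtain sharp rates in $d$ for estimating $U$. Theorem~\ref{thm:ism} keeps $d$ fixed and concerns the exact solution of the empirical problem.

\textbf{Complexity analysis.} Let $\Psi=\Gamma\odot K_{XW}$ and $D_\Psi=\mathrm{Diag}(\Psi1_n)$. Expanding $a_{ij}a_{ji}^T$ expresses $\Phi$ through $X^T\Psi X$ and $X^TD_\Psi X$. For $n\ge d$, an iteration therefore costs $O(n^2d)$, as in the original ISM.

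\section{An Example}

One label shows that the error can be as large as possible, for all the usual radial kernels at once. Consider
\begin{equation}\label{eq:radial}
\kappa(u,v)=c_0+\int_{(0,\infty)}\big(e^{-s|u-v|^2/2}-1\big)\,\nu(ds),\qquad 0<\int\min(1,s)\,\nu(ds)<\infty,
\end{equation}
where $\nu$ is a positive measure. This class contains the Gaussian, Laplace and Mat\'ern kernels at every bandwidth. It also contains $-|u-v|$, and the multiquadratic kernel with its conditionally positive sign.

\begin{proposition}\label{prop:example}
Let $x\sim N(0,I_d)$ and
\[
\Pr(y=1\mid x)=\tfrac12+\tfrac16\sin(x_1)\,(2-\cos x_2).
\]
For every kernel of the form (\ref{eq:radial}) and every $1\le q<d$, the maximizers of Eq.~(\ref{eq:hsic}) are exactly the subspaces that contain $e_1$ and are orthogonal to $e_2$.
\end{proposition}

The proof is in Appendix~\ref{app:example}. The central subspace is $\spn(e_1,e_2)$, and the second feature changes the strength of the signal by a factor of three. Yet if $d=100$ and IKDR is allowed to keep $99$ dimensions, it keeps all $98$ noise features and discards $x_2$. The noise is independent of $(x_1,x_2,y)$, so the case $q=2$ contradicts the identification claim for distance covariance in \cite{sy16,yangxu}.

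\section{Conclusion}

We have determined when maximizing a kernel dependence measure returns the subspace on which the label depends. For $q\ge2$, a nonlinear kernel is valid for all labels only on Pearson data, and it must then be built from the orthogonal polynomials of the data. On Gaussian data Mehler's kernel is such a choice, and ISM solves the resulting problem globally.

These results have limits. They concern validity for all labels, so an inconsistent kernel may still work well on a particular data set. The classification does not cover $q=1$, where distance covariance is consistent on Gaussian data \cite{sy13}. Nor does it cover discrete features, or kernels tuned with the labels. We also leave open the classification of non-compact criteria when Eq.~(\ref{eq:skew}) fails.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:ident}}\label{app:main}

Throughout this appendix $\mu$ is regular and $2\le q<d$. Every element of $L^2(\mu)$ is locally integrable on $\Omega$, so it has derivatives in the sense of distributions. The first lemma collects classical facts about ridge functions; see \cite{pinkus}.

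\begin{lemma}\label{lem:ridge}
(a) A function $f\in L^2(\mu)$ lies in $\cH_V$ if and only if $\partial_uf=0$ on $\Omega$ for all $u\perp V$. Consequently $\cH_U\cap\cH_V=\cH_{U\cap V}$, and a polynomial in $\cH_V$ is a polynomial in $P_Vx$.

(b) Let $w_1,\dots,w_N$ be pairwise non-parallel, and let $f_i\in\cH_{w_i}$ satisfy $\sum_if_i=0$. Then each $f_i$ is a polynomial in $w_i\cdot x$ of degree at most $N-2$.
\end{lemma}

\begin{proof}
(a) The derivatives clearly vanish if $f\in\cH_V$. Conversely, mollify $f$ at scale $1/m$. The result is smooth on the convex set of points of $\Omega$ at distance more than $1/m$ from its complement, and its derivatives along $V^\perp$ vanish. By convexity it equals $g_m(P_Vx)$ there for some continuous $g_m$. Thus $f=\limsup_mg_m(P_Vx)$ almost everywhere. The statement about intersections follows from $(U\cap V)^\perp=U^\perp+V^\perp$.

(b) Write $f_1=g(w_1\cdot x)$. For $i\ge2$ choose $u_i\perp w_i$ with $u_i\cdot w_1=1$. The operator $\partial_{u_2}\cdots\partial_{u_N}$ annihilates $f_2,\dots,f_N$. Hence $g^{(N-1)}=0$ on the interval $w_1\cdot\Omega$. The other indices are treated in the same way.
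\end{proof}

\begin{lemma}\label{lem:commute}
Let a quadratic criterion be consistent. For $f\in\cH_w$, the function $T_Uf$ is the same for all $U\ni w$, and it lies in $\cH_w$. Moreover $T_UE_w=E_wT_U$ for all nonzero $w\in U$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:dom}
Q_V(h)\le Q_U(h)\qquad\text{for all }h\in\cH_U .
\end{equation}
Let $h=g(P_Ux)$ with $0\le g\le1$. On a small ball in $P_U\Omega$, replace $g$ by the indicator of the concentric ball of half the radius. The new function has a nonzero derivative along every nonzero $u\in U$, so its central subspace is $U$ and it satisfies the inequality. As the ball shrinks, it converges to $h$ in $L^2$. Since $Q_V(a+bh)=b^2Q_V(h)$, the inequality extends to bounded $h$, and by density to $\cH_U$.

By Eq.~(\ref{eq:dom}), the operator $D=T_U-E_UT_VE_U$ is positive semi-definite. Let $f\in\cH_U\cap\cH_V$. Applying Eq.~(\ref{eq:dom}) in both directions gives $\langle f,Df\rangle=0$, and therefore $Df=0$. By symmetry,
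\[
T_Uf=E_UT_Vf,\qquad T_Vf=E_VT_Uf .
\]
Each of the two functions is an orthogonal projection of the other. Their norms are therefore equal, and so $T_Uf=T_Vf$.

For $f\in\cH_w$, this common value lies in $\cH_V$ for every $V\ni w$. Since $q<d$, finitely many such $V$ intersect in the line through $w$. Lemma~\ref{lem:ridge}(a) gives $T_Uf\in\cH_w$. Finally, a self-adjoint operator commutes with the projector onto any closed invariant subspace.
\end{proof}

\begin{lemma}\label{lem:poly}
Let a quadratic criterion be consistent. There are $\lambda_k\ge0$, for the integers $1\le k\le J$, such that $T_U=\lambda_k$ on $\cO_k(V)$ for every $U$ and every subspace $V\subseteq U$.
\end{lemma}

\begin{proof}
Take pairwise non-parallel vectors $w_1,\dots,w_{k+2}$ in a plane, and a $U$ containing that plane. The forms of degree $k$ in two variables make up a space of dimension $k+1$. By the Vandermonde determinant, any $k+1$ of the powers $(w_i\cdot x)^k$ are a basis of it. So there is a relation $\sum_ic_i(w_i\cdot x)^k=0$, it is unique up to scale, and every $c_i$ is nonzero.

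Apply $T_U$ to this relation. By Lemmas~\ref{lem:commute} and \ref{lem:ridge}(b),
\[
T_U(w_i\cdot x)^k=\ell(w_i)\,(w_i\cdot x)^k+\text{a polynomial in $w_i\cdot x$ of lower degree},
\]
where $\ell(w_i)$ does not depend on $U$. The terms of degree $k$ give $\sum_ic_i\ell(w_i)(w_i\cdot x)^k=0$. By uniqueness, the numbers $\ell(w_i)$ are all equal. Any two directions lie in a common plane, so $\ell$ is a constant $\lambda_k$.

The powers $(w\cdot x)^k$ with $w\in V$ span the forms of degree $k$ in $P_Vx$. Together with $T_U1=0$ and the same result in lower degrees, this shows that $T_U-\lambda_k$ maps $\cP_k(V)$ into $\cP_{k-1}(V)$. Let $f\in\cO_k(V)$ and $g=(T_U-\lambda_k)f$. Then
$\|g\|^2=\langle f,(T_U-\lambda_k)g\rangle=0$.
Lastly, $\lambda_k\ge0$ because it is an eigenvalue of $T_U$.
\end{proof}

\begin{lemma}\label{lem:compact}
A consistent kernel criterion has the form of Eq.~(\ref{eq:form}).
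\end{lemma}

\begin{proof}
Fix $\lambda>0$ and let $\cE_V=\ker(T_V-\lambda)\subseteq\cH_V$. This space is finite dimensional by compactness. By Lemma~\ref{lem:commute}, it is invariant under $E_v$ for every nonzero $v\in V$.

Let $w\in U$ and $0\neq f\in\cE_U\cap\cH_w$. We claim that $f$ is a polynomial of degree at most $J$. Fix any $V\ni w$. Then $f\in\cE_V$ by Lemma~\ref{lem:commute}, so $E_vf\in\cE_V$ for $v\in V$. Any $\dim\cE_V+1$ of these functions are linearly dependent. By Lemma~\ref{lem:ridge}(b), $E_vf$ is therefore a polynomial for all $v\in V$ outside finitely many lines.

Next, $E_vf\to f$ as $v\to w$. Indeed, for bounded continuous $g$ we have
$\|f-E_vf\|\le\|f-g(v\cdot x)\|\to\|f-g(w\cdot x)\|$,
and the limit can be made arbitrarily small. The polynomials in $\cE_V$ form a closed subspace, so $f$ is a polynomial, say of degree $k$. The polynomials in $\cE_V$ of degree less than $k$ also form a closed subspace. Hence, for all $v\in V$ near $w$ and off the exceptional lines, $E_vf$ is a square integrable polynomial in $v\cdot x$ of degree at least $k$. For these $v$ we get $\E|v\cdot x|^{2k}<\infty$. They span $V$, and $V\ni w$ was arbitrary. Thus $\E|x|^{2k}<\infty$, which proves the claim.

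The spaces $\cE_U\cap\cH_w$, $w\in U$, span $\cE_U$. To see this, let $f\in\cE_U$ be orthogonal to all of them. Then $\|E_wf\|^2=\langle f,E_wf\rangle=0$ for all nonzero $w\in U$. So $\E[fe^{iw\cdot x}]=0$ on $U$, and $f=0$ by uniqueness of Fourier transforms.

Every eigenfunction of $T_U$ with a positive eigenvalue is therefore a polynomial in $P_Ux$ of degree at most $J$. By the spectral theorem, $T_U$ vanishes on the orthogonal complement of these polynomials. Lemma~\ref{lem:poly} describes it on the polynomials themselves.
\end{proof}

\begin{lemma}\label{lem:moments}
Let a kernel criterion be consistent, with $\lambda_k>0$ for some $k\ge1$. Then $\E[u\cdot x\mid w\cdot x]$ is affine in $w\cdot x$ for all $u$ and all $w\ne0$. If $k\ge2$, then also $\E[(u\cdot x)^2\mid w\cdot x]$ is a polynomial of degree at most $2$.
\end{lemma}

\begin{proof}
By compactness there is a largest $j\ge k$ with $\lambda_j=\lambda_k$. Choose $U$ containing $u$ and $w$, and let $\cE=\ker(T_U-\lambda_j)$. By Lemma~\ref{lem:compact}, $\cE\subseteq\cP_j(U)$.

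Put $t=w\cdot x$ and $z=u\cdot x$. For small $s$, let $p_s$ be the monic orthogonal polynomial of degree $j$ for the law of $t+sz$. Its coefficients are smooth in $s$, being ratios of moment determinants with positive denominator. By Lemma~\ref{lem:poly}, $p_s(t+sz)\in\cE$. Since $\cE$ is a fixed linear space of polynomials, it also contains the first two derivatives at $s=0$:
\[
z\,p'(t)+\dot p(t),\qquad z^2p''(t)+2z\,\dot p'(t)+\ddot p(t).
\]
Here $p=p_0$, dots are derivatives in $s$, and primes are derivatives in $t$. The polynomials $\dot p$ and $\ddot p$ have degree less than $j$.

Let $m_l(t)=\E[z^l\mid t]$. The operator $E_w$ maps $\cE$ into $\cE\cap\cH_w$, which consists of polynomials in $t$ of degree at most $j$. The first derivative thus shows that $m_1p'$ is almost everywhere such a polynomial.

An orthogonal polynomial has simple zeros in the interior of the convex hull of the support, which here is the open interval $I=w\cdot\Omega$. By Rolle's theorem, all zeros of $p'$ and $p''$ lie in $I$ as well. The density of $t$ is locally bounded below on $I$, so $m_1$ is locally Lebesgue integrable there. The rational function $m_1$ therefore has no poles, and it is a polynomial of degree at most $1$.

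If $j\ge2$, the second derivative now shows that $m_2p''$ is a polynomial of degree at most $j$. The same argument gives $\deg m_2\le2$.
\end{proof}

The first part of the next lemma is due to Eaton \cite{eaton}. The second is in the tradition of Kelker's characterization of the Gaussian law by its conditional variance \cite{kelker}. We prove both.

\begin{lemma}\label{lem:law}
Let $\mu$ be regular with finite covariance. If the first conclusion of Lemma~\ref{lem:moments} holds, then $\mu$ is elliptical. If both hold, then $\mu$ is a Pearson law.
\end{lemma}

\begin{proof}
The hypotheses are affine invariant, so assume that $x$ has mean $0$ and covariance $I$. For $u\perp w$, the affine regression of $u\cdot x$ on $w\cdot x$ is then zero. The characteristic function $\varphi$ satisfies $u\cdot\nabla\varphi(w)=i\,\E[(u\cdot x)e^{iw\cdot x}]=0$. It is therefore constant on spheres, and $\mu$ is rotation invariant.

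The density $\psi$ of $x_1$ is now even, positive on an interval $(-r,r)$ with $r\le\infty$, and zero outside it. By symmetry, $\E[x_2^2\mid x_1=t]=a+bt^2$ with $a+b=1$. Let $g$ be smooth with compact support. Differentiating the invariance of $\E[x_2g(x_1)]$ under rotations of the first two coordinates gives $\E[x_2^2g'(x_1)]=\E[x_1g(x_1)]$.

Put $S(t)=\int_t^\infty s\psi(s)\,ds$. The last identity says that $(a+bt^2)\psi-S$ has zero derivative on $\R$. The first term is integrable and $S$ vanishes at infinity, so
\[
(a+bt^2)\,\psi(t)=S(t)\quad\text{almost everywhere.}
\]
Since $S>0$ on $(-r,r)$, we have $a+bt^2>0$ almost everywhere on that interval. Also $a\neq0$, as otherwise $\psi$ would not be integrable at $0$. Hence $S'/S=-t/(a+bt^2)$ on $(-r,r)$, and $S(t)\to0$ as $t\to r$. There are three cases.
\begin{itemize}
\item If $b=0$, then $r=\infty$ and $\psi\propto e^{-t^2/2}$.
\item If $b>0$, then $r=\infty$ and $\psi\propto(a+bt^2)^{-1-1/(2b)}$. This is the marginal of the density proportional to $(a+b|x|^2)^{-\alpha}$, with $\alpha=\frac{d+1}2+\frac1{2b}$.
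\item If $b<0$, then $r^2=-a/b=1-1/b$ and $\psi\propto(r^2-t^2)^{(r^2-3)/2}$. By rotation invariance $|x|<r$ almost surely, so $d=\E|x|^2<r^2$. Thus $\alpha=\frac{r^2-d}2-1>-1$, and $\psi$ is the marginal of the density proportional to $(r^2-|x|^2)^\alpha$ on the ball of radius $r$.
\end{itemize}
A rotation invariant law is determined by one marginal, so $\mu$ is a Pearson law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Lemmas~\ref{lem:compact}, \ref{lem:moments} and \ref{lem:law}.

For sufficiency we use the known polynomial regression property of these laws (see \cite{pcm}), which we verify directly. By an affine change of variables, assume that $\mu$ is rotation invariant, and in the Pearson case that it has one of the densities in Eq.~(\ref{eq:pearson}). Reflection in $V$ shows that $E_V$ preserves affine functions. In the Pearson case, conditionally on $P_Vx=z$, the vector $x-z$ has the law of $\sigma(z)\xi$. Here $\xi$ is symmetric, its law does not depend on $z$, and $\sigma(z)^2$ equals $1$, $1-|z|^2$ or $1+|z|^2$. Conditional moments of $x-z$ of odd order vanish, and those of even order $l$ are polynomials in $z$ of degree at most $l$. So $E_V$ preserves $\cP_k(\R^d)$ for all $k\le J$.

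Let $\lambda_k>0$ and write $\Pi_k=\Pi_{k,\R^d}$. By (a) and (b), $E_V$ commutes with the projectors onto $\cP_k(\R^d)$ and $\cP_{k-1}(\R^d)$. Its products with them are the projectors onto $\cP_k(V)$ and $\cP_{k-1}(V)$. Hence $\Pi_{k,V}=E_V\Pi_k=\Pi_kE_V$. For $h\in\cH_U$ we conclude that
\begin{equation}\label{eq:suff}
Q_V(h)=\sum_k\lambda_k\|E_V\Pi_kh\|^2\le\sum_k\lambda_k\|\Pi_kh\|^2=Q_U(h).
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
For Gaussian and Pearson type II laws, polynomials are dense in $L^2(\mu)$. Take any positive weights $\lambda_k\to0$. Equality in Eq.~(\ref{eq:suff}) forces $\Pi_kh\in\cH_V$ for all $k$. Then $h\in\cH_V$, and so $V=U$.

For any other regular law, Theorem~\ref{thm:main} allows only finitely many positive weights, because a multivariate $t$ law has $J<\infty$. Choose a nonzero function $g$ on $U$ with $|g|\le\frac12$, supported in a closed ball inside $P_U\Omega$, such that $g(P_Ux)$ is orthogonal to the finite dimensional range of $T_U$. Put $h=\frac12+g(P_Ux)$. A nonzero compactly supported function has a nonzero derivative in every direction, so the central subspace of $h$ is $U$. But $0\le Q_V(h)\le Q_U(h)=0$ for all $V$, so the criterion is not identifying.
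\end{proof}

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

\begin{proof}
Explained variance is consistent because $E_V$ is a contraction. Conversely, Lemma~\ref{lem:poly} did not use compactness. Given $k\ge2$, choose $u,w$ with $\Cov(u\cdot x,p_{k,w}(w\cdot x))\ne0$, and a $U$ containing both. The functions $u\cdot(x-\E x)$ and $p_{k,w}(w\cdot x)$ are eigenfunctions of $T_U$ with eigenvalues $\lambda_1$ and $\lambda_k$. They are not orthogonal, so $\lambda_k=\lambda_1$. The exponential moment makes the polynomials in $P_Vx$ dense in $\cH_V$. Hence $T_Vh=\lambda_1(E_Vh-\E h)$.
\end{proof}

\textbf{Examples of Eq.~(\ref{eq:skew}).} Let $\mu_1$ have independent standard exponential coordinates, and let $p=p_{k,e_1}$. By independence and integration by parts,
\[
\frac{d}{ds}\Big|_{s=0}\Cov\big(x_2,\,p_{k,e_1+se_2}(x_1+sx_2)\big)=\E p'(x_1)=\E p(x_1)-p(0)=-p(0).
\]
This is nonzero because the zeros of $p$ are positive. So Eq.~(\ref{eq:skew}) holds for $\mu_1$, with some $w_k$ for each $k$.

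Now let $\mu_0$ be regular with $\Omega=\R^d$ and an exponential moment. Under the mixture $(1-s)\mu_0+s\mu_1$, the number $\Cov(x_2,p_{k,w_k}(w_k\cdot x))$ is a rational function of $s$ that is nonzero at $s=1$. Theorem~\ref{thm:var} therefore applies to the mixture for all but countably many $s\in(0,1)$.

\section{Proof of Corollaries~\ref{cor:ism} and \ref{cor:noise}}\label{app:cor}

Let $\gamma$ be the standard Gaussian law on $\R^q$, with orthonormal Hermite basis $\eta_\alpha$. Centering a rotation invariant kernel under $\gamma$ gives $\tilde\kappa(u,v)=\kappa(u,v)-g(u)-g(v)$ with $g$ radial. By Theorem~\ref{thm:main}, consistency for standard Gaussian data is equivalent to
\begin{equation}\label{eq:hermite}
\tilde\kappa(u,v)=\sum_{k\ge1}\lambda_k\sum_{|\alpha|=k}\eta_\alpha(u)\eta_\alpha(v)\qquad\text{in }L^2(\gamma\otimes\gamma).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:ism}]
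After centering, $\beta_\theta$ becomes $(1+\theta^2)u\cdot v$, and $(u\cdot v)^2$ becomes $\langle uu^T-I,vv^T-I\rangle$. These are multiples of the terms $k=1$ and $k=2$ in Eq.~(\ref{eq:hermite}). Together with Mehler's formula, this proves sufficiency.

For necessity, let $L_u=\Delta_u-u\cdot\nabla_u$. Since $L\eta_\alpha=-|\alpha|\eta_\alpha$, Eq.~(\ref{eq:hermite}) gives $(L_u-L_v)\tilde\kappa=0$ as a distribution. As $g$ is radial, $(L_u-L_v)\kappa$ is unchanged when $v$ alone is rotated. On the set $|u|>|v|$, the chain rule gives
\[
(L_u-L_v)\kappa=(|u|^2-|v|^2)\,\chi(\beta_\theta),\qquad \chi=2\theta f'-(1-\theta^2)^2f''.
\]
At linearly independent $u,v$, the function $\beta_\theta$ has a nonzero derivative with respect to their angle. So $\chi$ is constant near each value that $\beta_\theta$ takes at such a pair with $|u|>|v|$.

Every interior point of the range is such a value. For $|\theta|=1$ this follows by scaling. For $|\theta|<1$, take $|u|$ and $|v|$ close to $1$. As the angle varies, $\beta_\theta$ passes from about $(1-\theta)^2$ through $0$ to about $-(1+\theta)^2$, and scaling gives the remaining values. Hence $\chi$ is constant. The solutions of this linear differential equation for $f$ are those listed in (i)--(iii).
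\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Standard Gaussian data satisfy the independence condition for every $U$, so Eq.~(\ref{eq:hermite}) holds. Choose $r:\R\to[-\frac12,\frac12]$ whose Hermite coefficients satisfy $r_0=r_1=r_2=0$ and $r_3\ne0$. This is possible because $1,t,t^2,t^3$ are linearly independent on $[-1,1]$. Let $\mu$ have density $1+r(x_{q+1})$ with respect to $N(0,I_d)$. It is regular, its coordinates are independent and standardized, and the kernel remains square integrable.

Let $U=\spn(e_1,\dots,e_q)$ and $V=\spn(e_1,\dots,e_{q-1},e_{q+1})$. The proof of Eq.~(\ref{eq:dom}) applies to this $U$. For $h=\eta_j(x_1)$ with $j\ge1$, the score $Q_V(h)$ is the Gaussian quadratic form of $\kappa$ at the centered function $\eta_j(u_1)(1+r(u_q))$. Thus
\[
\lambda_j+\sum_{l\ge3}\lambda_{j+l}\,r_l^2=Q_V(h)\le Q_U(h)=\lambda_j .
\]
It follows that $\lambda_{j+3}=0$ for all $j\ge1$.
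\end{proof}

\section{Proof of Theorem~\ref{thm:ism}}\label{app:ism}

Let $\mathcal R$ be the set of symmetric $d\times d$ matrices with operator norm at most $\rho$. For $R\in\mathcal R$, let $\varphi_R$ be the joint density of two jointly Gaussian standard vectors with cross-covariance $R$, and put $M_R=\varphi_R/\varphi_0$. Encode $y$ as a one-hot vector, and let $\tilde h(x)=\E[y\mid x]-\E y$. Define
\[
F_n(R)=\frac1{n^2}\sum_{i,j}\Gamma_{i,j}M_R(x_i,x_j),\qquad
F(R)=\E\big[\langle\tilde h(x),\tilde h(x')\rangle M_R(x,x')\big].
\]
For a projector $P$ we have $M_{\rho P}(x,x')=(1-\rho^2)^{-\Tr(P)/2}\kappa_\rho(Px,Px')$. So Eq.~(\ref{eq:ikdr}) amounts to maximizing $F_n(\rho P)$ over projectors of rank $q$.

Plackett's identity \cite{plackett} states that the derivative of $\varphi_R$ in the cross-covariance is $\nabla_x\nabla_{x'}^T\varphi_R$. With $D=(I-R^2)^{-1}$, this equals
\[
\varphi_R\cdot\big[D(x-Rx')(x'-Rx)^TD+DR\big].
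\]
Hence $\Phi(P)$ in Eq.~(\ref{eq:phi}) is a positive multiple of $\nabla F_n(\rho P)$.

\begin{lemma}\label{lem:conc}
The quantity $\delta=\|F_n-F\|_{C^2(\mathcal R)}$ satisfies $\E\delta\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
For real $s,t$ and $|r|\le\rho$,
\[
\frac{2rst-r^2(s^2+t^2)}{2(1-r^2)}\le\frac{\rho\,(s^2+t^2)}{2(1+\rho)} .
\]
Apply this in an eigenbasis of $R$. Any derivative $\partial M_R$ with respect to $R$ is $M_R$ times a polynomial in $(x,x')$ whose coefficients are bounded on $\mathcal R$. So for each order of derivative there is an $m$ such that
\[
|\partial M_R(x,x')|\le B(x)B(x'),\qquad B(x)=C(1+|x|)^m\exp\Big(\frac{\rho|x|^2}{2(1+\rho)}\Big).
\]
Since $\rho/(1+\rho)<\frac12$, we have $\E B^2<\infty$.

Now $\Gamma_{i,j}=\langle y_i-\bar y,y_j-\bar y\rangle$, where bars denote sample means. Replacing $\bar y$ by $\E y$ changes $\partial F_n(R)$ by at most $C|\bar y-\E y|\,\bar B^2$. This has expectation $O(n^{-1/2})$, because $y$ is bounded and $\bar B^2\le2(\E B)^2+2(\bar B-\E B)^2$. The diagonal terms have expected size $O(1/n)$. What remains is $1-1/n$ times a U-statistic with mean $\partial F(R)$ and variance $O(1/n)$.

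Thus $\E|\partial F_n(R)-\partial F(R)|\le Cn^{-1/2}$ uniformly in $R$, for each fixed derivative. Integrate over the convex body $\mathcal R$, and apply the Sobolev embedding $W^{l,1}\subset C^2$ with $l$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ism}]
\emph{The population step.} Let $\Theta_k$ be the normalized Hermite coefficient tensor of $\tilde h$ of order $k$. It has one class index and $k$ symmetric indices, and the latter lie in $U$. Mehler's formula gives $F(R)=\sum_{k\ge1}\langle\Theta_k,R^{\otimes k}\Theta_k\rangle$. Write $G(P)=\nabla F(\rho P)$ and $G_n(P)=\nabla F_n(\rho P)$. If $\Theta_k[v]$ denotes contraction of one index with $v$, then
\[
v^TG(P)v=\sum_{k\ge1}k\rho^{k-1}\big\langle\Theta_k[v],P^{\otimes(k-1)}\Theta_k[v]\big\rangle .
\]
This depends only on $P_Uv$, so $G(P)=P_UG(P)P_U$.

Let $\cC$ be the set of symmetric matrices with $\|P\|\le1$ and $P_UPP_U\succeq\frac12P_U$. It is compact and convex, it has nonempty interior, and it contains $I$. It also contains every projector within distance $\frac12$ of $P_U$. For $P\in\cC$, the sum above is at least $\sum_kk(\rho/2)^{k-1}\|\Theta_k[v]\|^2$. This is positive for nonzero $v\in U$, as otherwise $\tilde h$ would be constant along $v$ and $U$ would not be minimal. Hence $G(P)\succeq\sigma P_U$ on $\cC$ for some $\sigma>0$.

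\emph{The empirical step is a contraction.} Let $\mathcal S$ send a symmetric matrix to the spectral projector of its $q$ largest eigenvalues. It is smooth wherever these are separated from the others, and in particular on a neighborhood of the compact set $G(\cC)$. The map $\mathcal S\circ G$ is constantly $P_U$ on $\cC$, so its derivative vanishes there. By the chain rule, for small $\delta$ the map $\mathcal M=\mathcal S\circ G_n$ satisfies
\[
\|\mathcal M(P)-P_U\|_F\le C_1\delta,\qquad
\|\mathcal M(P)-\mathcal M(P')\|_F\le C_1\delta\,\|P-P'\|_F\qquad(P,P'\in\cC).
\]
Once $C_1\delta\le\frac12$, it is a contraction of $\cC$ into itself. Its unique fixed point $\hat P$ is a projector of rank $q$ within $C_1\delta$ of $P_U$. Algorithm 1 iterates $\mathcal M$ from $I\in\cC$, and $\|P_1-\hat P\|_F\le2C_1\delta$. Therefore $\|P_t-\hat P\|_F\le(2C_1\delta)^t$.

\emph{The fixed point is the global maximizer.} On projectors of rank $q$, the function $F(\rho P)=\sum_k\rho^k\|P^{\otimes k}\Theta_k\|^2$ is maximized only at $P_U$. By compactness, for small $\delta$ every maximizer $\tilde P$ of $F_n(\rho P)$ lies within $\frac12$ of $P_U$, and hence in $\cC$.

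First order optimality says that $\tilde P$ commutes with $G_n(\tilde P)$, so its range is spanned by eigenvectors of that matrix. A unit vector $v$ in this range has $v^TP_Uv\ge\frac12$, and so $v^TG_n(\tilde P)v\ge\sigma/2-\delta$. This exceeds $\delta$ when $\delta<\sigma/4$. On the other hand, $G(\tilde P)$ has rank $q$, so by Weyl's inequality at most $q$ eigenvalues of $G_n(\tilde P)$ exceed $\delta$. Thus $\mathcal M(\tilde P)=\tilde P$, and $\tilde P=\hat P$.

For $\epsilon_0$ small enough, all the conclusions hold on the event $2C_1\delta\le\epsilon$. Lemma~\ref{lem:conc} and Markov's inequality bound its probability.
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\begin{proof}
The integral in Eq.~(\ref{eq:radial}) is bounded in absolute value by $C(1+|u-v|^2)$, and constants do not affect Eq.~(\ref{eq:hsic}). By Fubini's theorem, it suffices to show that each kernel $e^{-s|u-v|^2/2}$ has the stated maximizers.

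For this kernel, $Q_V(h)$ is the mean of $|\E[\tilde h(x)e^{i\omega\cdot x}]|^2$ over $\omega\sim N(0,sP_V)$. Direct integration gives
\[
\E[\tilde h(x)e^{i\omega\cdot x}]=\tfrac{i}{3}e^{-1/2}\,e^{-|\omega|^2/2}\sinh(\omega_1)\,(1-c\cosh\omega_2),\qquad c=\tfrac12e^{-1/2}<0.31 .
\]
Absorbing $e^{-|\omega|^2}$ into the Gaussian law multiplies it by $(1+2s)^{-q/2}$, which does not depend on $V$. So it suffices to maximize
\[
Z=\E\big[\sinh^2(\omega_1)(1-c\cosh\omega_2)^2\big],\qquad \omega\sim N(0,\tau P_V),\quad\tau=\frac{s}{1+2s}<\frac12 .
\]
Let $a=\Var\omega_1$, $b=\Var\omega_2$ and $r=\Cov(\omega_1,\omega_2)$, so that $a,b,|r|\le\tau$. Put $\Delta_l=\E[\sinh^2(\omega_1)(\cosh(l\omega_2)-1)]$. Expanding the square and using the Gaussian moment generating function, we find
\begin{align*}
Z&=\tfrac12(1-c)^2(e^{2a}-1)-2c\,\Delta_1+\tfrac12c^2\Delta_2,\\
2\Delta_l&=(e^{l^2b/2}-1)(e^{2a}-1)+e^{2a+l^2b/2}\big(\cosh(2lr)-1\big).
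\end{align*}
Both terms of $2\Delta_l$ are nonnegative. Moreover,
\[
e^{2b}-1\le4e^{3b/2}(e^{b/2}-1),\qquad \cosh(4r)-1=4\cosh^2(r)\big(\cosh(2r)-1\big).
\]
Hence $\Delta_2\le4e^{3/4}\cosh^2(\frac12)\,\Delta_1\le11\Delta_1$, and
\[
Z\le\tfrac12(1-c)^2(e^{2a}-1)-c\big(2-\tfrac{11}2c\big)\Delta_1\le\tfrac12(1-c)^2(e^{2\tau}-1).
\]
Since $2-\frac{11}2c>0$, equality requires $a=\tau$ and $\Delta_1=0$, which together force $b=0$. Conversely, $a=\tau$ and $b=0$ give equality. These two conditions say that $e_1\in V$ and $e_2\perp V$, and such subspaces exist for every $1\le q<d$.
\end{proof}

\end{document}
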